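# Sparse Bases for Graph Automorphism Group Equivariant Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For a graph $G$ with $n$ vertices, the linear $\operatorname{Aut}(G)$-equivariant layer functions $(\mathbb R^n)^{\otimes k}\to(\mathbb R^n)^{\otimes l}$ are known to be spanned by the homomorphism matrices of all bilabelled graphs, of which there are infinitely many. We show that there is a basis coming from bilabelled graphs with at most $n$ vertices and $O(n\log\log n+p\log p)$ edges, where $p=\min(k+l,n)$. We also show that $\Omega(n+p\log p)$ edges can be necessary whenever $p\ge1$. The same argument proves the edge reconstruction conjecture for all graphs with at least $Cn\log\log n$ edges, where $C$ is an absolute constant. This improves the order $n\log n$ obtained by Müller (1977).

## 1. Introduction

Data is often attached to the vertices of one fixed graph, such as a molecule or a network of sensors. To build a neural network that respects the symmetries of that graph, one needs to know its equivariant linear layers. For a graph $G$ with $n$ vertices, Pearce-Crump & Knottenbelt (2024) proved that the $\operatorname{Aut}(G)$-equivariant linear maps $(\mathbb R^n)^{\otimes k}\to(\mathbb R^n)^{\otimes l}$ are spanned by the $G$-homomorphism matrices of all $(k,l)$-bilabelled graphs. Their proof builds on Chassaniol (2019) and Mančinska & Roberson (2020), and a version for twin-free weighted graphs is due to Lovász (2006). They ask for ways of using fewer bilabelled graphs. The finite list that they propose does not always span, as Example B.3 shows.

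Here we determine, up to a factor of order $\log\log n$, how many edges the bilabelled graphs need to have. This number is also the degree of the layers as polynomials in the adjacency matrix of $G$.

Some bounds are already available. Cai & Govorov (2020) gave an explicit finite family of test graphs in the weighted setting. For unweighted graphs, the Möbius inversion of Lovász (1967) shows that $n$ vertices are enough. The number of edges is harder to control, since degree bounds for graph invariants are tied to the edge reconstruction conjecture of Harary (1964); see Forman (2004) and Grochow & Urisman (2026). Sharpening Lovász (1972), Müller (1977) proved that conjecture for graphs with more than $n\log n$ edges. Godsil et al. (1987) and Alon et al. (1989) extended his bound to the deletion of several edges, and the same order $n\log n$ holds for equivariant layers (Remark 4.2). We know of no earlier bound of smaller order for general graphs, in either problem. Pyber (1996) showed that the standard tool, Nash-Williams' lemma, cannot by itself go below order $n\sqrt{\log n}$.

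Writing $p=\min(k+l,n)$, our contributions are the following.

1. Every space of $\operatorname{Aut}(G)$-equivariant linear layer functions between tensor powers has a basis that comes from bilabelled graphs with at most $n$ vertices and $O(n\log\log n+p\log p)$ edges (Theorem 4.10).
2. For $p\ge1$, this edge bound is optimal up to a factor $O(\log\log n)$. It is optimal up to a constant factor when $p\ge n\log\log n/\log n$ (Proposition 4.11).
3. Every graph with $n$ vertices is determined by homomorphism counts from graphs with $O(n\log\log n)$ edges. Hence every simple graph with at least $Cn\log\log n$ edges is edge-reconstructible (Corollary 4.12).

*Notation.* We write $[n]=\{1,\dots,n\}$. Logarithms are to base $2$, and $0\log0=0$. All implied constants are absolute. Throughout, $n\ge4$ and
$$L=\lceil\log n\rceil,\qquad r=n/L^4 .$$

## 2. Rooted Graph Essentials

Graphs are finite and undirected, without multiple edges. A vertex may carry one loop, and loops count as edges. We write $A$ for the adjacency matrix of the graph under discussion, and $A[Z,B]$ for its submatrix with rows $Z$ and columns $B$.

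**Definition 2.1.** A **$t$-rooted graph** is a pair $(G,s)$, where $G$ is a graph on $[n]$ and $s=(s_1,\dots,s_t)$ is a tuple of distinct vertices, called **roots**. The other vertices are **free**. Isomorphisms must preserve the roots in order. The **root graph** is the matrix $(A(s_i,s_j))_{i,j\le t}$. The **type** of a free vertex $v$ is
$$\theta(v)=(A(s_1,v),\dots,A(s_t,v))\in\{0,1\}^t .$$

**Definition 2.2.** An **invariant of degree at most $d$** is a real function $f(G,s)$ that is constant on isomorphism classes and, for each fixed $s$, is given by a polynomial of degree at most $d$ in the entries of $A$.

Degree bounds add under multiplication. Summing an invariant over all choices of the last root gives an invariant with one root fewer and the same degree bound.

## 3. Equivariant Linear Layer Functions and Homomorphism Matrices

The group $\operatorname{Aut}(G)$ permutes the standard basis of each tensor power of $\mathbb R^n$. The space of equivariant linear layer functions,
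$$\operatorname{Hom}_{\operatorname{Aut}(G)}\big((\mathbb R^n)^{\otimes k},(\mathbb R^n)^{\otimes l}\big),\tag{1}$$
therefore consists of the $n^l\times n^k$ matrices whose entries are constant on the $\operatorname{Aut}(G)$-orbits of the index $z=(I,J)\in[n]^{l+k}$.

**Definition 3.1** (Mančinska & Roberson, 2020). A **$(k,l)$-bilabelled graph** $\boldsymbol H$ consists of a graph $H$, an input tuple in $V(H)^k$ and an output tuple in $V(H)^l$. The $(I,J)$-entry of its **$G$-homomorphism matrix** $X^G_{\boldsymbol H}$ counts the homomorphisms $H\to G$ that send the output tuple to $I$ and the input tuple to $J$.

Composing homomorphisms with automorphisms shows that each $X^G_{\boldsymbol H}$ lies in (1). The next lemma is standard and goes back to Lovász (1967).

**Lemma 3.2.** *Let $f(G,z)$ be a function of a graph $G$ on $[n]$ and a tuple $z\in[n]^{l+k}$ that is unchanged when both are relabelled. Suppose that, for each $z$, it is a polynomial of degree at most $d$ in $A$. Then $f$ is a linear combination of the functions $(G,z)\mapsto X^G_{\boldsymbol H}(z)$, where $H$ has at most $n$ vertices and at most $d$ edges.*

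*Proof.* Since the entries of $A$ are $0$ or $1$, the function $f$ is a linear combination of terms $\mathbf 1[z=z_0]\prod_{uv\in F}A(u,v)$, where $F$ is a graph on $[n]$ with at most $d$ edges. Average over $S_n$. This fixes $f$, and turns each term into $1/n!$ times the number of injective homomorphisms $F\to G$ that send $z_0$ to $z$. By Möbius inversion over the partitions of $V(F)$, that number is a linear combination of homomorphism counts from quotients of $F$. A quotient has no more vertices or edges than $F$. ∎

## 4. Characterisation Result using Sparse Bilabelled Graphs

If low-degree invariants fail to span, then a nonzero signed measure on rooted graphs annihilates all of them. We shrink the support of such a measure to a single point, which is impossible. First we add roots until the free vertices form a low-rank matrix plus small blocks. Then we count the blocks without rooting them. The proofs of the supporting results are in Appendix A.

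### 4.1. Isolating Points of the Boolean Cube

The first lemma is well known. It is dual to the bound of Frankl & Pach (1983) on the size of a null design.

**Lemma 4.1.** *Every real function on a nonempty set $P\subseteq\{0,1\}^m$ agrees on $P$ with a polynomial of degree at most $\log|P|$.*

**Remark 4.2.** A graph has at most $n!$ relabellings. Applying Lemma 4.1 to their adjacency matrices, and then averaging, shows that $\log n!$ edges suffice to span (1). This is Müller's bound in the present setting.

The second lemma does better when the points have large rank.

**Lemma 4.3.** *Let $P\subseteq\{0,1\}^m$ be nonempty, with positive weights $w(\xi)$ of total $w(P)$. Let $\hat\rho$ be the dimension of the span of the vectors $(1,\xi)$, $\xi\in P$. There are a point $\xi\in P$ and a polynomial $f$, nonzero at $\xi$ and zero on the rest of $P$, such that*
$$\deg f+3\log w(\xi)\le 3+3\log\frac{w(P)}{\hat\rho}.$$

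Note that $\hat\rho\ge\max(1,\dim\operatorname{span}P)$.

### 4.2. Families and Moves

**Definition 4.4.** A **family** is a nonempty set $\mathcal X$ of isomorphism classes of $t$-rooted graphs, for some $t$. It is **$d$-balanced** if there is a nowhere-zero function $\mu:\mathcal X\to\mathbb R$ such that $\sum_{x\in\mathcal X}\mu(x)g(x)=0$ for every invariant $g$ of degree at most $d$.

A **move of degree at most $D$** is specified by an integer $m\ge0$ and an invariant $f$ of $(t+m)$-rooted graphs of degree at most $D$. We append $m$ new roots to the members of $\mathcal X$ in all possible ways, and keep the isomorphism classes on which $f\ne0$. At least one class must be kept.

**Lemma 4.5.** *If moves of total degree at most $d$ take $\mathcal X$ to a family with one member, then $\mathcal X$ is not $d$-balanced.*

*Proof.* Suppose that $\mu$ shows $\mathcal X$ to be $d$-balanced, and that a move $(m,f)$ of degree at most $D\le d$ gives $\mathcal X'$. Each $x'\in\mathcal X'$ extends a unique $x\in\mathcal X$. Let $\nu(x')\ge1$ be the number of $m$-tuples in $x$ that produce $x'$, and put $\mu'(x')=\mu(x)\nu(x')f(x')\neq0$. If $g$ has degree at most $d-D$, then
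$$\sum_{x'\in\mathcal X'}\mu'(x')g(x')=\sum_{x\in\mathcal X}\mu(x)\sum_y(fg)(x,y)=0,$$
where $y$ ranges over the $m$-tuples of distinct free vertices. Thus $\mathcal X'$ is $(d-D)$-balanced. Repeating this gives a $0$-balanced family with one member, which is impossible. ∎

### 4.3. Reduced Families

**Definition 4.6.** A family of $t$-rooted graphs is **reduced** if the following conditions hold.

1. All members have the same root graph.
2. The types of the free vertices of all members together span a space of dimension at most $r$.
3. There is a symmetric bilinear form $Q$ on $\mathbb R^t$ with the following property. For free vertices $u,v$, put
$$E(u,v)=A(u,v)-Q(\theta(u),\theta(v)),$$
and let the **residual graph** join distinct free vertices $u,v$ when $E(u,v)\ne0$. In every member, each component of the residual graph has fewer than $L$ vertices.

**Proposition 4.7.** *Every family $\mathcal X$ can be taken to a reduced family by moves of total degree $O(n\log L+\log|\mathcal X|)$.*

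**Proposition 4.8.** *Suppose that the members of a reduced family have at most two underlying graphs, up to isomorphism. Then it can be taken to a family with one member by moves of total degree $O(n\log L)$.*

These are proved in Appendices A.2 and A.3.

### 4.4. A Basis for the Linear, $\operatorname{Aut}(G)$-Equivariant Layer Functions

**Theorem 4.9.** *Let $G$ and $G'$ be graphs on $[n]$, and let $0\le t\le n$. Every real function on the isomorphism classes of $t$-rooted graphs with underlying graph $G$ or $G'$ is the restriction of an invariant of degree $O(n\log\log n+t\log n)$.*

*Proof.* If the invariants of degree at most $d$ do not give every function, then some nonzero $\mu$ annihilates them. Its support $\mathcal X$ is a $d$-balanced family with $|\mathcal X|\le2n^t$. Moves introduce no new underlying graphs. By Propositions 4.7 and 4.8, moves of total degree $O(n\log L+t\log n)$ therefore take $\mathcal X$ to a family with one member. By Lemma 4.5, $d$ is smaller than this total. ∎

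Our main result follows.

**Theorem 4.10.** *There is an absolute constant $C$ with the following property. Let $G$ be a graph with $n\ge4$ vertices, let $k,l\ge0$, and put $p=\min(k+l,n)$. Then $\operatorname{Hom}_{\operatorname{Aut}(G)}((\mathbb R^n)^{\otimes k},(\mathbb R^n)^{\otimes l})$ has a basis of matrices $X^G_{\boldsymbol H}$ in which each $H$ has at most $n$ vertices and at most*
$$C\,(n\log\log n+p\log p)$$
*edges.*

*Proof.* Let $W$ lie in (1). Sort the tuples $z\in[n]^{l+k}$ by their pattern of equal entries. The tuples of one pattern correspond to the tuples $s$ of $t$ distinct vertices, for some $t\le p$. On these, $W$ is a function of the isomorphism class of $(G,s)$, so Theorem 4.9 represents it by an invariant.

Doing this for each pattern gives a function $f$ as in Lemma 3.2, with $f(G,z)=W(z)$ and with degree $O(n\log\log n+p\log n)$. Since
$$p\log n=p\log p+p\log(n/p)\le p\log p+n,$$
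Lemma 3.2 shows that the stated matrices span (1). Every spanning set contains a basis. ∎

**Proposition 4.11.** *Let $n\ge7$ and $p=\min(k+l,n)\ge1$. There is a simple graph $G$ with $n$ vertices for which every set of homomorphism matrices that spans (1) uses a bilabelled graph with at least*
$$\max\Big(\Big\lfloor\frac{n-1}2\Big\rfloor,\ \frac p8\log\frac p4\Big)$$
*edges. This holds however many vertices the bilabelled graphs have.*

*Proof.* Examples B.1 and B.2 give the two bounds. ∎

### 4.5. A Consequence for Edge Reconstruction

The **$j$-edge deck** of a simple graph is the multiset of isomorphism classes of the graphs obtained from it by deleting $j$ edges. Harary's conjecture states that the $1$-edge deck determines every simple graph with at least four edges.

**Corollary 4.12.** *There is an absolute constant $C$ such that the following hold for $n\ge4$.*

1. *Any two non-isomorphic graphs with $n$ vertices receive different numbers of homomorphisms from some graph with at most $n$ vertices and at most $Cn\log\log n$ edges.*
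2. *A simple graph with $n$ vertices and $m\ge j+Cn\log\log n$ edges is determined up to isomorphism by its $j$-edge deck.*

*Proof.* For the first part, apply Theorem 4.9 with $t=0$ to a function that separates the two graphs, and then apply Lemma 3.2.

The second part uses Kelly's counting argument. If $F$ has $e\le m-j$ edges, then each injective homomorphism $F\to G$ survives exactly $\binom{m-e}{j}$ of the deletions. The deck therefore determines the number of injective homomorphisms from every such $F$. Summing over quotients, it determines the number of all homomorphisms from every such $F$. Now apply the first part. ∎

## 5. Limitations and Feasibility

For fixed $k+l\ge1$, our upper and lower bounds differ by a factor of order $\log\log n$, and we do not know whether $O(n)$ edges suffice. The constants have not been optimised, so the gain over Remark 4.2 is asymptotic. The proof gives no efficient way of finding the basis. Computing any basis of (1) with $k+l=1$ reveals the vertex orbits of $G$, and so is at least as hard as graph isomorphism.

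## 6. Conclusion

For tensor powers of fixed order, bilabelled graphs with $O(n\log\log n)$ edges give every $\operatorname{Aut}(G)$-equivariant linear layer. When $p\ge n\log\log n/\log n$, the number of edges needed in the worst case has order exactly $p\log p$. Removing the factor $\log\log n$ from Theorem 4.9 would settle the order for all $p\ge1$. It would also prove the edge reconstruction conjecture for all graphs whose average degree exceeds an absolute constant.

## A. Proofs

### A.1. Proofs of Lemmas 4.1 and 4.3

*Proof of Lemma 4.1.* We use induction on $|P|$, the case $|P|=1$ being clear. Choose a function $\zeta$, of the form $\xi_i$ or $1-\xi_i$, that is nonconstant on $P$ and equals $1$ on at most half of $P$. Interpolate the given function on $\{\zeta=0\}$ by $g_0$. Interpolate its difference from $g_0$ on $\{\zeta=1\}$ by $g_1$, of degree at most $\log|P|-1$. Then $g_0+\zeta g_1$ is as required. ∎

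The next lemma is a weak form of Frankl's bound on $3$-wise intersecting families (see Frankl, 1991). We include a coupling proof in the style of Marton (1986).

**Lemma A.1.** *Let $\mathcal D$ consist of $\pi2^b>0$ subsets of $[b]$. Then some three members of $\mathcal D$, not necessarily distinct, cover all but at most $3\log(1/\pi)$ elements of $[b]$.*

*Proof.* We generate random sets $T_1,T_2,T_3$ one element at a time. At element $i$, let $\alpha_{ij}$ be the probability that a uniform member of $\mathcal D$ contains $i$, given that it agrees with $T_j$ on $[i-1]$. Place consecutive arcs of lengths $\alpha_{i1},\alpha_{i2},\alpha_{i3}$ on a circle of length $1$, and choose a fresh uniform point of the circle. Put $i$ in $T_j$ when the point lies in the $j$th arc. Each $T_j$ is then uniform on $\mathcal D$.

The binary entropy function $\eta$ satisfies $1-\eta(\alpha)\ge2(\tfrac12-\alpha)^2\ge\max(0,\tfrac13-\alpha)$. So the conditional probability that $i$ is not covered is
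$$\max\Big(0,1-\sum_j\alpha_{ij}\Big)\le\sum_j\big(1-\eta(\alpha_{ij})\big).$$
By the chain rule for entropy, $\sum_i\mathbb E[1-\eta(\alpha_{ij})]=b-\log|\mathcal D|=\log(1/\pi)$ for each $j$. The expected number of uncovered elements is thus at most $3\log(1/\pi)$. ∎

*Proof of Lemma 4.3.* Split $P$ repeatedly along nonconstant coordinates, obtaining a binary tree whose leaves are the points of $P$. For a leaf $\xi$, let $P_1,\dots,P_b$ be the sets that branch off the path to $\xi$. They partition $P\setminus\{\xi\}$, and each lies in a coordinate hyperplane that misses $\xi$. Let $\mathcal D_\xi$ consist of the sets $T\subseteq[b]$ for which $\xi$ is outside the affine hull of $\bigcup_{i\in T}P_i$. Put $\pi(\xi)=|\mathcal D_\xi|/2^b$.

Order the two children of each node independently and uniformly at random. This orders the leaves. In every order, exactly $\hat\rho$ leaves lie outside the affine hull of their predecessors. The predecessors of $\xi$ form the union of a uniformly random subcollection of the $P_i$. Taking expectations gives
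$$\sum_{\xi\in P}\pi(\xi)=\hat\rho .$$
Hence some $\xi$ has $\pi(\xi)\ge\hat\rho\,w(\xi)/w(P)$.

Apply Lemma A.1 to $\mathcal D_\xi$. For each of the three resulting sets $T$, take an affine function that vanishes on $\bigcup_{i\in T}P_i$ but not at $\xi$. For each uncovered $i$, take one that vanishes on $P_i$ but not at $\xi$. Their product isolates $\xi$, and its degree is at most $3+3\log(1/\pi(\xi))$. ∎

### A.2. Proof of Proposition 4.7

We write $\mathcal X$ for the current family, and track
$$\Phi=(\text{total degree used so far})+3\log|\mathcal X|.$$
It suffices to reach a reduced family with $\Phi=O(\Phi_0+n\log L)$, where $\Phi_0$ is the initial value. Two operations are used more than once.

**Rank reduction.** Let $P$ be the set of types of free vertices in the members of $\mathcal X$, and suppose that $\dim\operatorname{span}P>r$. Fix a representative of each member. Let $w(\xi)$ count the pairs consisting of a member and a free vertex of type $\xi$, so that $w(P)\le n|\mathcal X|$. Take $\xi$ and $f$ from Lemma 4.3, and make the move that adds one root $v$ and uses the invariant $f(\theta(v))$. The new family has at most $w(\xi)$ members, so $\Phi$ increases by at most
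$$3+3\log(n/r)=3+12\log L .$$
Repeat this until the types span a space of dimension at most $r$. There are at most $n$ repetitions, so $\Phi$ increases by $O(n\log L)$ in total.

**Selection.** To *select* $m$ free vertices of a chosen member, order them and regard them as new roots. This defines a target root graph. Now extend all members by $m$ roots in all ways, and keep the extensions that have the target root graph. There are at most $|\mathcal X|n^m$ extensions. By Lemma 4.1, applied to their root graphs, this is a move of degree at most $\log|\mathcal X|+mL$. The new value of $\Phi$ is at most $2\Phi+4mL$.

After a selection all members have the same root graph, and we give the same names to roots in the same positions. We make five selections, each with $m=O(Lr)$ and hence $mL=O(n)$.

**Step 1: a largest frame.** In any member, let $U_0$ be the set of vertices that are free at the start. A *frame of size $a$* consists of sets $Z,B_1,\dots,B_L\subseteq U_0$, each of size $a$, such that the $B_i$ are pairwise disjoint and every $A[Z,B_i]$ is nonsingular. We allow $a=0$, and $Z$ may meet the $B_i$. Let $a\le n/L$ be the largest size of a frame in any member.

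Add $a$ roots $Z$, using the invariant
$$\sum_{B_1,\dots,B_L}\ \prod_{i=1}^L\big(\det A[Z,B_i]\big)^2,$$
where the sum is over pairwise disjoint $a$-subsets of $U_0$. Its degree is at most $2La\le2n$, and $\log|\mathcal X|$ increases by at most $aL\le n$. Every member now has a frame of size $a$ on $Z$, and no member has a larger frame. For any vertex $v$, put $\tau(v)=(A(z,v))_{z\in Z}\in\mathbb R^a$.

Fix a member and any such frame, and put $B=\bigcup_iB_i$. We claim the following.

> $(*)$ For each $u\in U_0$, there is a linear form $\lambda$ on $\mathbb R^a$ such that $A(u,v)\neq\lambda(\tau(v))$ for fewer than $L$ vertices $v\in U_0\setminus B$.

If $u\in Z$, take a coordinate form. Otherwise, let $\lambda_i$ be the unique form with $\lambda_i(\tau(v))=A(u,v)$ for all $v\in B_i$. Suppose that every $\lambda_i$ fails on at least $L$ vertices of $U_0\setminus B$. Then we can choose distinct $v_1,\dots,v_L\in U_0\setminus B$ such that $\lambda_i$ fails at $v_i$. Row reduction shows that every $A[Z\cup\{u\},B_i\cup\{v_i\}]$ is nonsingular. This gives a larger frame, a contradiction.

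**Step 2: lowering the rank.** Apply rank reduction. From now on, the vectors $\tau(v)$ of free vertices lie in a space of dimension at most $r$.

**Step 3: rooting the frame.** Choose a member and a frame on $Z$ in it. The vectors $\tau(v)$, $v\in B_i$, are independent, so each $B_i$ has at most $r$ free vertices. Select the free vertices of $B$. Every member now has a frame on $Z$ that consists of roots. In particular, $U_0\setminus B$ in $(*)$ contains every free vertex.

**Step 4: recovering the linear forms.** Choose a member and pairwise disjoint sets $Y_1,\dots,Y_{2L}$ of its free vertices such that, for each $i$, the vectors $\tau(y)$, $y\in Y_i$, are independent. Make $Y=\bigcup_iY_i$ as large as possible over the whole family. Then $|Y|\le2Lr$. Select $Y$, and let $U$ denote the set of vertices that remain free. By maximality, in every member,
$$\tau(v)\in\operatorname{span}\tau(Y_i)\qquad\text{for all }v\in U\text{ and all }i.\tag{2}$$

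Call a linear form $\lambda$ *good* for $u\in U$ if $A(u,y)\ne\lambda(\tau(y))$ for fewer than $L$ vertices $y\in Y$. The form in $(*)$ is good. Two good forms differ on fewer than $2L$ vertices of $Y$, so they agree on all of some $\tau(Y_i)$. By (2), they agree on $\tau(U)$. We may therefore define, for $u,v\in U$,
$$R(u,v)=\lambda(\tau(v))\quad\text{for any }\lambda\text{ good for }u,\qquad E=A-R .$$
The matrix $R$ has rank at most $r$. By $(*)$, each row of $E$ has fewer than $L$ nonzero entries. Moreover, $R(u,v)$ is determined by the adjacencies of $u$ and $v$ to the present roots, by a rule that is the same in all members. Consequently, whenever vertices of $U$ are selected later, the values of $R$ between them are the same in all members.

**Step 5: making $R$ symmetric.** Call a pair $\{u,v\}\subseteq U$ *asymmetric* if $R(u,v)\ne R(v,u)$. Since $A$ is symmetric, these are the positions at which $E-E^{\mathsf T}=R^{\mathsf T}-R$ is nonzero. This matrix has rank at most $2r$.

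Consider $m$ disjoint asymmetric pairs in a member. Say that two of them conflict if $E$ has a nonzero entry from a vertex of one to a vertex of the other. There are at most $2Lm$ conflicts. By Turán's theorem, at least $m/(4L+1)$ of the pairs have no conflicts among them. On their vertices, $E-E^{\mathsf T}$ is block diagonal with nonsingular $2\times2$ blocks. Hence $m\le(4L+1)r$.

Choose a largest collection of disjoint asymmetric pairs over the whole family, and select its vertices. These pairs are asymmetric in every new member. By maximality, $R$ is symmetric on the set $U'$ of vertices that remain free.

**Step 6: a common bilinear form.** Choose a member and a set $Y'\subseteq U'$ whose vectors $\tau(y)$ are independent, with $Y'$ as large as possible over the whole family. Then $|Y'|\le r$. Select $Y'$. Choose a symmetric bilinear form $Q$ on $\mathbb R^a$ with $Q(\tau(y),\tau(y'))=R(y,y')$ for all $y,y'\in Y'$. One form serves for all members.

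By maximality, $\tau(v)\in\operatorname{span}\tau(Y')$ for every free vertex $v$. On $U'\times U'$, the entry $R(u,v)$ is linear in $\tau(v)$ by definition, and linear in $\tau(u)$ by symmetry. Hence
$$R(u,v)=Q(\tau(u),\tau(v))\qquad\text{for all free }u,v.$$
As $\tau$ is a coordinate projection of $\theta$, we can regard $Q$ as a form on types, now and after further roots are added. Thus $E(u,v)$ is one fixed polynomial of degree at most $2$. The residual graph of every member has maximum degree less than $L$.

**Step 7: removing large components.** Suppose that the residual graph of some member has a component with at least $L$ vertices. It contains a copy of some tree $\mathcal T$ on $[L]$. Add $L$ roots $y_1,\dots,y_L$, using the invariant $\prod_{ij\in\mathcal T}E(y_i,y_j)$ of degree at most $2L$. By the degree bound on the residual graph, each member has at most $nL^{L-1}$ extensions on which this is nonzero. So $\Phi$ increases by $O(L\log L)$.

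Repeat this for as long as possible. There are at most $n/L$ repetitions, which increase $\Phi$ by $O(n\log L)$ in total. Condition 3 of Definition 4.6 now holds, and it is preserved when roots are added.

**Step 8: finishing.** Apply rank reduction again, and then select the empty set in any member. This gives conditions 2 and 1.

Each of the five selections at most doubles $\Phi$ and adds $O(n)$. All other moves add $O(n\log L)$ in total. The final value of $\Phi$ is therefore $O(\Phi_0+n\log L)$. ∎

### A.3. Proof of Proposition 4.8

No further roots are added, so every family $\mathcal X$ below is a subfamily of the given one. We represent each member on one of two fixed graphs. A *component* always means a component of the residual graph.

The **shape** of a component $T$ is the isomorphism class of the induced graph on $T$, with each vertex coloured by its type. The shape determines $E$ on $T\times T$. Let $|\sigma|$ be the number of vertices of a shape $\sigma$, and let $c_\sigma(x)$ count the components of shape $\sigma$ in a member $x$. Vertices in different components satisfy
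$$A(u,v)=Q(\theta(u),\theta(v)).\tag{3}$$
Since the root graph is fixed, the numbers $c_\sigma(x)$ determine $x$.

Call a shape $\sigma$ **active** if $c_\sigma$ is not constant on $\mathcal X$, and call a component active if its shape is active. Let $\mathcal A$ be the set of active shapes, and let $P$ be the set of types that occur in them. Put
$$\rho=\dim\operatorname{span}P\le r,\qquad h=\log|\mathcal X|.$$
The next lemma is the only place where the number of underlying graphs matters.

**Lemma A.2.** *We have $h\le1+2L^2\rho$.*

*Proof.* Choose a set $\Gamma$ of $\rho$ root positions such that projection onto these coordinates is injective on $\operatorname{span}P$. In a member $x=(G,s)$, let $S$ be the union of the active components, and put $N=[n]\setminus S$. Choose a union $S_0$ of at most $\rho$ active components whose types span $\operatorname{span}\theta(S)$. The *code* of $x$ is
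$$\big(G,\ (s_j)_{j\in\Gamma},\ S_0\big).$$
Since $|S_0|\le\rho(L-1)$, there are at most $2(n+1)^{\rho L}$ codes. As $\log(n+1)\le2L$, it suffices to show that two members $x,x'$ with the same code are equal. We mark the objects belonging to $x'$ with primes.

For every vertex $v$ of $G$, put $\gamma(v)=(A(s_j,v))_{j\in\Gamma}$. This depends only on the code. For a vertex of an active component, $\gamma$ determines the type. In particular, $\theta=\theta'$ on $S_0$, so $S_0$ splits into the same components, with the same shapes, in $x$ and $x'$.

Choose $S_1\subseteq S_0$ such that the vectors $\gamma(i)$, $i\in S_1$, form a basis of $\operatorname{span}\gamma(S_0)$. Choose linear forms $\varphi_i$ on $\mathbb R^\Gamma$ dual to this basis. For $u,v\notin S_0$, define
$$M(u,v)=A(u,v)-\sum_{i\in S_1}\varphi_i(\gamma(v))\,A(u,i).$$
Let $\mathcal M$ be the directed graph on $[n]\setminus S_0$ that has an arc $v\to u$ when $u\ne v$ and $M(u,v)\ne0$. It is the same for $x$ and $x'$.

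*The active part of $\mathcal M$.* Let $v\in S\setminus S_0$. By the choice of $\Gamma$ and $S_0$, we have $\theta(v)=\sum_{i\in S_1}\varphi_i(\gamma(v))\theta(i)$. If $u$ is a root, this gives $M(u,v)=0$. If $u\notin S_0$ is free, then (3) applies to each pair $u,i$, and gives $M(u,v)=E(u,v)$. So each active component outside $S_0$ is strongly connected in $\mathcal M$, and no arc leaves it. The strong components of $\mathcal M$ are therefore the active components outside $S_0$, together with the strong components of $\mathcal M[N]$. The same holds for $x'$.

*The remaining part of $\mathcal M$.* The members $x$ and $x'$ have the same root graph, and the same number of components of each inactive shape. By (3), there is an isomorphism $\psi:G[N]\to G[N']$ with $\psi(s_j)=s_j'$ for all $j$. It preserves types and preserves $\gamma$.

We also have $A(\psi(u),i)=A(u,i)$ for $u\in N$ and $i\in S_1$. For a root $u$, this follows from $\theta(i)=\theta'(i)$. For a free vertex $u$, it follows from that equality and (3). Hence $\psi$ is also an isomorphism $\mathcal M[N]\to\mathcal M[N']$.

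*Cancellation.* For each strong component of $\mathcal M$, record the isomorphism class of the subgraph of $G$ that it induces, with the vertices coloured by $\gamma$. The resulting multiset is the same for $x$ and $x'$. The isomorphism $\psi$ shows that $N$ and $N'$ contribute equal submultisets. So the active components outside $S_0$ also contribute equal submultisets. On these components $\gamma$ determines the types, and hence the record determines the shape. Thus $c_\sigma(x)=c_\sigma(x')$ for every $\sigma$, and $x=x'$. ∎

**Lemma A.3.** *Suppose that $|\mathcal X|\ge2$.*

1. *For every $\sigma\in\mathcal A$, the function $c_\sigma$ agrees on $\mathcal X$ with an invariant of degree at most $\log|\mathcal A|+2L^2$.*
2. *If $|\mathcal A|\le L^3h$, then, for some $\sigma\in\mathcal A$, the function $c_\sigma$ agrees on $\mathcal X$ with an invariant of degree $O(|\sigma|\log L)$.*

*Proof.* The *profile* $\operatorname{pr}(y)$ of a tuple $y=(y_1,\dots,y_\ell)$ of distinct free vertices is the Boolean vector that lists all $\theta(y_i)$ and all $A(y_i,y_j)$. At most $L^\ell$ profiles of $\ell$-tuples occur in any one shape.

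Suppose that $\sigma$ is an active shape with $\ell$ vertices. Order its vertices, let $\omega$ be the resulting profile, and let $\mathcal T$ be a spanning tree of its residual graph, viewed as a tree on $[\ell]$. For polynomials $f$ and $g$, consider the invariant
$$F=\sum_y f(\theta(y_1))\,g(\operatorname{pr}(y))\prod_{ij\in\mathcal T}E(y_i,y_j),$$
which has degree at most $\deg f+\deg g+2\ell$. Only tuples inside a single component contribute, and the contribution of a component depends only on its shape. Hence, on $\mathcal X$,
$$F=\text{constant}+\sum_{\sigma'\in\mathcal A}a_{\sigma'}c_{\sigma'}\tag{4}$$
for some real numbers $a_{\sigma'}$.

For part 1, take $f=1$. Let $g$ be the indicator of $\omega$ among the profiles of $\ell$-tuples in active shapes. By Lemma 4.1, we may take $\deg g\le\log|\mathcal A|+\ell\log L$. Then $a_\sigma\ne0$, while $a_{\sigma'}=0$ for every other active shape with at most $\ell$ vertices. Solving (4) by downward induction on $\ell$ expresses every $c_\sigma$ as a linear combination of these invariants and a constant. Finally, $\ell\log L+2\ell\le2L^2$.

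For part 2, give each $\xi\in P$ the weight $w(\xi)\ge1$ equal to the number of active shapes in which it occurs. With $\hat\rho\ge\max(1,\rho)$ as in Lemma 4.3, Lemma A.2 gives
$$w(P)\le L|\mathcal A|\le L^4h\le3L^6\hat\rho .$$
Lemma 4.3 therefore provides a type $\xi$ and a polynomial $f$ that isolates it in $P$, such that both $\deg f$ and $\log w(\xi)$ are $O(\log L)$.

Let $\sigma$ be a largest active shape that contains $\xi$, and order it so that its first vertex has type $\xi$. Let $g$ be the indicator of $\omega$ among the profiles of $\ell$-tuples in the $w(\xi)$ active shapes that contain $\xi$. We may take $\deg g\le\log w(\xi)+\ell\log L$.

In (4), the factor $f$ removes every active shape that does not contain $\xi$. The factor $g$ removes the others apart from $\sigma$, since none of them is larger than $\sigma$. So $F=\text{constant}+a_\sigma c_\sigma$ with $a_\sigma\ne0$, and $F$ has degree $O(\ell\log L)$. ∎

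*Proof of Proposition 4.8.* While $|\mathcal X|\ge2$, we make one of three moves, recomputing $\mathcal A$ and $h\ge1$ each time. Each move uses a polynomial in one function $c_\sigma$, represented as in Lemma A.3. Each leaves a nonempty proper subfamily, so the process ends with one member.

By Lemma A.2, the initial value $h_0$ of $h$ is at most $1+2L^2r$. In particular, $L^2h_0=O(n)$.

**Case 1: $|\mathcal A|\le L^3h$.** Take $\sigma$ from part 2 of Lemma A.3, and let $m$ be the maximum of $c_\sigma$ on $\mathcal X$. Use $\prod_{j=0}^{m-1}(c_\sigma-j)$, which has degree $O(m|\sigma|\log L)$ and keeps exactly the members with $c_\sigma=m$. The shape $\sigma$ is never active again, and the final member has $m$ components of this shape. So the sum of $m|\sigma|$ over all moves of this case is at most $n$. Their total degree is $O(n\log L)$.

In the other two cases $|\mathcal A|>L^3h$. Every member has at most $n$ components, so we can choose an active $\sigma$ for which the mean of $c_\sigma$ over $\mathcal X$ is at most $n/|\mathcal A|$.

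**Case 2: $|\mathcal A|>L^3h$ and $|\mathcal A|\ge2n$.** Use $c_\sigma$ itself. At most a fraction $n/|\mathcal A|$ of the members survive, so $h$ falls by some amount $\Delta\ge\log(|\mathcal A|/n)\ge1$. The degree is at most $\Delta+L+2L^2\le4L^2\Delta$. These moves have total degree at most $4L^2h_0=O(n)$.

**Case 3: $L^3h<|\mathcal A|<2n$.** Put $m=\lfloor2n/|\mathcal A|\rfloor$. By Markov's inequality, at most half of the members have $c_\sigma>m$. If there is such a member, use $\prod_{j=0}^m(c_\sigma-j)$. Otherwise, $c_\sigma$ takes at least two values, all in $\{0,\dots,m\}$. In that event, use the same product with the factor for a least frequent attained value omitted.

Either way, $h$ falls by at least $1$. The degree is at most
$$3L^2(m+1)\le3L^2+\frac{6n}{Lh}.$$
The values of $h$ at these moves lie in $[1,h_0]$ and differ from one another by at least $1$. So there are at most $h_0$ of them, and their reciprocals sum to at most $1+\ln h_0=O(L)$. These moves also have total degree $O(n)$.

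Adding the three totals gives $O(n\log L)$. ∎

## B. Lower Bound Examples

**Example B.1 (A linear number of edges is necessary).** Let $n\ge7$ and $k+l\ge1$. Put $a=\lfloor(n-1)/2\rfloor$, and let $G$ be the disjoint union of the cycles $C_a$ and $C_{n-a}$. Suppose that $H$ has fewer than $a$ edges, and identify all of its labelled vertices into one vertex $o$. The entry of $X^G_{\boldsymbol H}$ at the constant tuple $(v,\dots,v)$ counts the homomorphisms from the resulting graph that send $o$ to $v$.

The connected components that do not contain $o$ contribute a factor independent of $v$. The image of the component of $o$ misses an edge of its cycle, and so is a path. Its homomorphisms therefore correspond, by lifting, to the homomorphisms into the two-way infinite path that send $o$ to $0$. Thus the entry does not depend on $v$.

However, the two cycles have different lengths, so the indicator of the constant tuples in $C_a$ lies in (1). It is not in the span of these matrices.

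**Example B.2 (The term $p\log p$ is necessary).** We may assume that $p\ge4$. Let $j$ be the largest integer with $j+2^j\le p$, so that $2^j>p/4$. Let $G$ have vertices $a_1,\dots,a_j$ and a vertex $b_T$ for each $T\subseteq[j]$. Join $a_i$ to $b_T$ when $i\in T$, and add isolated vertices to reach $n$ vertices.

For a bijection $\beta$ from $[2^j]$ to the subsets of $[j]$, let
$$z_\beta=(b_{\beta(1)},\dots,b_{\beta(2^j)},a_1,\dots,a_j),$$
padded with copies of $a_1$ to length $k+l$. Define the sign of $\beta$ relative to a fixed bijection, and put
$$\Lambda(W)=\sum_\beta\operatorname{sgn}(\beta)\,W(z_\beta).$$
The tuples $z_\beta$ have different adjacency patterns, so they lie in different orbits. Hence $\Lambda$ is nonzero on (1).

Relabel the vertices $b_T$ so that $z_\beta$ becomes a fixed tuple. The only adjacencies that then depend on $\beta$ are the numbers $\mathbf 1[i\in\beta(m)]$. So, if $H$ has $d$ edges, the function $\beta\mapsto X^G_{\boldsymbol H}(z_\beta)$ is a linear combination of products
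$$\prod_{m=1}^{2^j}\mathbf 1[T_m\subseteq\beta(m)]\qquad\text{with}\qquad\sum_m|T_m|\le d .$$
The subsets of $[j]$ have total size $j2^{j-1}$. If $d<j2^{j-1}$, then two of the $T_m$ coincide. Exchanging those two positions preserves the product and reverses the sign, so $\Lambda(X^G_{\boldsymbol H})=0$. Every spanning set therefore uses a graph with at least $j2^{j-1}\ge\frac p8\log\frac p4$ edges.

**Example B.3 (Paths are not enough).** For a loopless graph $G$, the boxed procedure of Pearce-Crump & Knottenbelt (2024) builds its bilabelled graphs from paths that join labelled vertices and paths that hang from them. Take $k=l=1$, and let $G$ be the disjoint union of $C_3$ and $C_4$. Since $G$ is regular, every resulting matrix is a multiple of a power of $A$ or of the all-ones matrix. All of these are symmetric. The indicator matrix of $V(C_3)\times V(C_4)$ is equivariant and is not symmetric, so the procedure misses it. Their spanning theorem, which uses all bilabelled graphs, is unaffected.
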